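\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}

\title{A Short Proof of the Single-Quantile Prophet Inequality\\
for Equal Phases with a Common Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ nonnegative i.i.d.\ rewards that arrive in $S$ phases of equal
length and are discounted by a common factor $\gamma\in[0,1]$ from one phase to
the next. Kim and Perchet (2026) determined the best competitive ratio of
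single-quantile policies in the limit $n\to\infty$. We give a short proof of
their theorem, which also gives the exact optimum at every finite horizon. If
$w_i$ is the discount weight of observation $i$ and $B=\sum_i w_i$, the optimum
is $B^{-1}\sum_i w_i(1-1/B)^{i-1}$, even when the quantile may depend on the
reward distribution. The upper bound follows from one application of Descartes'
rule of signs, and the lower bound from a standard pointwise bound on the
maximum. The same estimates recover the $1/2$ barrier for arbitrary stopping
rules as $\gamma\uparrow1$ with $\gamma^S\to0$, and Boshuizen's (1994) ratio
$1/(1+\gamma)$ for infinite-horizon geometric discounting with $0<\gamma<1$.
\end{abstract}

\section{Introduction}

A prophet inequality compares a gambler, who must take or leave each reward as
it arrives, with a prophet, who collects the largest one. For independent
nonnegative rewards, one threshold secures half of the prophet's expected value
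\cite{SC84}. For i.i.d.\ rewards, one threshold with randomized tie-breaking
secures a fraction $1-1/e$ \cite{EHKS18}.

Kim and Perchet \cite{KP26} showed how discounting connects these two
constants. In their \emph{canonical model}, the $i$th reward is $w_iY_i$, where
$Y_1,\dots,Y_n$ are i.i.d., the horizon consists of $S$ equal phases, and
$w_i=\gamma^{s-1}$ throughout phase $s$. A \emph{single-quantile policy} stops
at the first $Y_i$ in the top $p$-fraction of its distribution, and earns zero
if there is none. Their main result \cite[Theorems 1 and 6]{KP26} is that, for
fixed $S$ and $\gamma\in[0,1]$, the best competitive ratio of such policies
tends to
\begin{equation}\label{eq:U}
U_S(\gamma):=\frac{(1-e^{-r})(1-\gamma^Se^{-Sr})}{1-\gamma e^{-r}},
\qquad r:=\frac1{1+\gamma+\dots+\gamma^{S-1}},
\end{equation}
as $n\to\infty$. The limit is attained by $p=1/B$, where $B=\sum_iw_i$ is the
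\emph{effective horizon}, and nothing is gained by letting $p$ depend on the
distribution.

Most of the work lies in the upper bound, because one distribution must defeat
every $p$ at once. The proof in \cite[Appendix A.2]{KP26}, the only earlier one
we know of, passes to the limit in three regimes of $np$ and then shows that
the limiting payoff is unimodal. Unimodality is reduced to a variance
inequality for an exponentially tilted measure, which is proved through moment
estimates for truncated exponential and truncated geometric laws. The lower
bound there rests on a separate comparison with a fractional i.i.d.\ maximum.

We keep $n$ fixed and work with the polynomial $G(z)=\sum_iw_iz^{i-1}$. The
upper bound then amounts to showing that $1/G$ lies above its tangent line at
$1-1/B$. The points where the two meet are roots of a polynomial whose
coefficients change sign at most three times. We already know three of its
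positive roots: two at the point of tangency, and one introduced by summing a
geometric series. By Descartes' rule of signs there are no others. This gives
the following results.

\begin{itemize}[leftmargin=*]
\item \textbf{A short proof that is exact at every horizon.}
In the canonical model, the optimal single-quantile ratio equals $G(1-1/B)/B$
for every number of phases, phase length, and $\gamma\in[0,1]$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The theorem of Kim and Perchet
follows by letting the phase length grow (Corollary~\ref{cor:main}). Descartes'
rule is the only outside result used.

\item \textbf{Short derivations of related known bounds.}
The same estimates give the $1/2$ barrier for arbitrary stopping rules in the
canonical model as $\gamma\uparrow1$ and $\gamma^S\to0$
(Theorem~\ref{thm:barrier}), and the optimal ratio under infinite-horizon
geometric discounting (Corollary~\ref{cor:infinite}). For arbitrary
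nonincreasing weights, they show that $1/B$ is the best acceptance probability
among those that do not depend on the distribution
(Proposition~\ref{prop:general}).
\end{itemize}

\section{Related Work}

We indicate here which parts of the argument come from earlier work.

\paragraph{Threshold policies.}
Bounding a maximum by a threshold plus the total excess over it is a standard
step, used for instance by Samuel-Cahn \cite{SC84}. Ehsani et al.\
\cite{EHKS18} use a distribution with one common value and one rare large value
to show that $1-1/e$ is tight for single thresholds. Goldenshluger, Malinovsky,
and Zeevi \cite{GMZ24} characterize sharp finite-horizon constants without
discounting. Their rules take the last observation when none passes the
threshold, so their policy class differs from that of \cite{KP26} and of this
paper.

\paragraph{Discounted rewards.}
Boshuizen \cite{Bos94} found the sharp ratio for infinite-horizon geometric
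discounting. The closest work is that of Kim and Perchet \cite{KP26}. We take
from it the model, the choice $p=1/B$, and the idea of tuning a two-point
distribution so that $1/B$ is a stationary point of the gambler's payoff. Our
contribution is the proof that this point is a global maximum, together with
the finite-horizon formulation. We neither use nor reprove their
fractional-maximum comparison or their separation of value and quantile
thresholds. The device of multiplying a polynomial by an auxiliary factor
before counting sign changes is classical; see Curtiss \cite{Cur18}.

\paragraph{Random horizons.}
For an independent random horizon $H$, Alijani et al.\ \cite{ABGMW20} and
Giambartolomei, Mallmann-Trenn, and Saona \cite{GMS24} analyze the rule with
acceptance probability $1/\E H$. If $\Prob(H\ge i)=w_i$, then $\E H=B$ and this
rule has the same expected reward as in the discounted model. Their prophet is
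at least as strong as ours, since given the $Y_i$ it expects at least $w_jY_j$
for each $j$. Theorem~\ref{thm:lower} is therefore implicit in their analysis,
and we claim no novelty for it.

\section{Problem Statement}

Fix weights $1=w_1\ge w_2\ge\dots\ge w_n\ge0$, and put $w_{n+1}:=0$. Let
$Y,Y_1,\dots,Y_n$ be i.i.d.\ with a known distribution $D$ on $[0,\infty)$ of
finite positive mean. The gambler sees $X_i:=w_iY_i$ at stage $i$. The
\emph{canonical model} has $S\ge1$ phases of length $m\ge1$ and a factor
$\gamma\in[0,1]$:
\[
n=Sm,\qquad w_i=\gamma^{s-1}\quad\text{for }(s-1)m<i\le sm,\ \ 1\le s\le S,
\]
with $0^0:=1$. For any weights, we write
\[
G(z):=\sum_{i=1}^nw_iz^{i-1},\qquad B:=G(1),\qquad q:=1-\frac1B,\qquad
\rho:=\frac{G(q)}{B}=(1-q)G(q).
\]

\paragraph{Competitive ratio.}
A policy assigns to each $D$ a possibly randomized stopping rule $\tau$. It
earns $X_\tau$, or zero if it never stops. Its competitive ratio is
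\[
\CR_n(\tau):=\inf_D\frac{\E X_\tau}{\OPT},\qquad\text{where }
\OPT:=\E\max_{i\le n}X_i .
\]

\paragraph{Single-quantile policies.}
For $p\in(0,1]$, choose $\alpha\ge0$ with
$\Prob(Y>\alpha)\le p\le\Prob(Y\ge\alpha)$. Let $A_i$ be the event that
$Y_i>\alpha$, or that $Y_i=\alpha$ and an independent coin succeeds, with the
coin's bias chosen so that $\Prob(A_i)=p$. The rule $\tau_p$ stops at the first
$i$ for which $A_i$ occurs, and $\tau_0$ never stops. (Decisions at stages of
weight zero do not affect the reward.) A \emph{single-quantile policy} uses
$\tau_p$ for some $p\in[0,1]$, which may depend on the weights and on $D$.

Put $R(p):=\E[Y_1\mathbf 1_{A_1}]$, with $R(0):=0$. Stage $i$ is reached with
probability $(1-p)^{i-1}$, independently of $Y_i$ and its coin. Hence
\begin{equation}\label{eq:reward}
\E X_{\tau_p}=R(p)\,G(1-p).
\end{equation}

\section{The Upper Bound in the Canonical Model}

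We first show that no choice of quantile improves on $\rho$.

\begin{theorem}\label{thm:upper}
In the canonical model, for all $S,m\ge1$ and $\gamma\in[0,1]$,
\[
\inf_D\ \sup_{p\in[0,1]}\frac{\E X_{\tau_p}}{\OPT}\le\rho .
\]
In particular, $\CR_n(\tau)\le\rho$ for every single-quantile policy $\tau$.
\end{theorem}

We use \emph{Descartes' rule of signs} (see, e.g., \cite{Wan04}): the number of
positive roots of a nonzero real polynomial, counted with multiplicity, is at
most the number of sign changes in its sequence of nonzero coefficients.

\begin{lemma}[Tangent line]\label{lem:tangent}
In the canonical model with $\gamma>0$ and $n\ge2$, there are $a,b>0$ such that
\[
\bigl(a(1-z)+b\bigr)\,G(z)\le1\qquad\text{for all }z\ge0,
\]
with equality at $z=q$.
\end{lemma}

\begin{proof}
Here $B>1$, so $0<q<1$. Let $\ell(z)=a(1-z)+b$ be the tangent line to $1/G$ at
$q$. Then
\[
a\,G(q)^2=G'(q)>0,\qquad
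b\,G(q)^2=G(q)-(1-q)G'(q)=\sum_{i=1}^n i\,(w_i-w_{i+1})\,q^{i-1}>0 .
\]
By tangency, $q$ is a root of multiplicity at least two of the polynomial
$Q:=\ell G-1$. Summing the geometric series over the phases gives
$(1-\gamma z^m)G(z)=(1+z+\dots+z^{m-1})(1-\gamma^Sz^n)$, and so
\[
(1-\gamma z^m)\,Q(z)
=(a+b-1)+b\sum_{j=1}^{m-1}z^j+(\gamma-a)z^m
-\gamma^Sz^n\Bigl(a+b\sum_{j=0}^{m-1}z^j\Bigr)+a\gamma^Sz^{n+m}.
\]
Since $n\ge m$, the coefficient of $z^j$ is nonnegative for $0<j<m$ and
nonpositive for $m<j<n+m$. Whatever the coefficient of $z^m$ is, there is at
most one sign change in the range $0<j<n+m$. The constant and leading
coefficients add at most one each. By Descartes' rule, the product has at most
three positive roots.

The factor $1-\gamma z^m$ supplies one of them. Thus $q$ is the only positive
root of $Q$ and its multiplicity is exactly two, so $Q$ does not change sign on
$[0,\infty)$. Its leading coefficient is $-aw_n<0$, so $Q\le0$ there.
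\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\gamma=0$, delete the stages of weight zero. This leaves the canonical
model with $S=1$ and $\gamma=1$, and does not change $G$. If $n=1$, then
$\rho=1$ and there is nothing to prove. We may therefore take $a,b$ from
Lemma~\ref{lem:tangent}. For $\varepsilon\in(0,1)$, let
\begin{equation}\label{eq:hard}
Y_i=a+\frac b\varepsilon\,\xi_i,\qquad
\xi_1,\dots,\xi_n\ \text{i.i.d.\ Bernoulli}(\varepsilon).
\end{equation}
Then $R(p)\le ap+b$. The prophet gets $a$ if all $\xi_i$ vanish, and at least
$w_ib/\varepsilon$ if $\xi_i$ is the only nonzero one. These events have
probabilities $(1-\varepsilon)^n$ and $\varepsilon(1-\varepsilon)^{n-1}$.
Together with \eqref{eq:reward}, this gives
\begin{equation}\label{eq:estimates}
\E X_{\tau_p}\le(ap+b)\,G(1-p),\qquad \OPT\ge(1-\varepsilon)^n(a+bB).
\end{equation}
By the lemma, the first bound is at most $1$ for every $p$. Equality at $z=q$
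says that $(a/B+b)G(q)=1$, that is, $a+bB=1/\rho$. Hence
$\sup_p\E X_{\tau_p}/\OPT\le\rho\,(1-\varepsilon)^{-n}$. Let
$\varepsilon\downarrow0$.
\end{proof}

For later use, note that \eqref{eq:estimates} holds for the
distribution~\eqref{eq:hard} with any weights and any $a,b\ge0$ that are not
both zero.

\section{The Matching Single-Quantile Algorithm}

We now show that acceptance probability $1/B$ attains $\rho$. This direction
does not use the phase structure.

\begin{theorem}\label{thm:lower}
For any weights $1=w_1\ge\dots\ge w_n\ge0$, we have
$\CR_n(\tau_{1/B})\ge\rho$.
\end{theorem}

\begin{proof}
Let $\alpha$ be the threshold of $\tau_{1/B}$. Since
$(Y_1-\alpha)\mathbf 1_{A_1}=(Y_1-\alpha)_+$, we have
$R(1/B)=\alpha/B+\E(Y-\alpha)_+$. For every $j$,
\[
X_j\le w_j\alpha+w_j(Y_j-\alpha)_+\le\alpha+\sum_iw_i(Y_i-\alpha)_+ .
\]
Therefore $\OPT\le\alpha+B\,\E(Y-\alpha)_+=B\,R(1/B)$, and \eqref{eq:reward}
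gives $\E X_{\tau_{1/B}}=R(1/B)\,G(q)\ge\rho\,\OPT$.
\end{proof}

The two theorems give the exact optimum, and its limit is the value found in
\cite[Theorems 1 and 6]{KP26}.

\begin{corollary}[Optimal single-quantile ratio]\label{cor:main}
In the canonical model, the largest competitive ratio of a single-quantile
policy is attained by $\tau_{1/B}$ and equals
\[
\rho=\frac{(1-q^m)(1-\gamma^Sq^{Sm})}{1-\gamma q^m}.
\]
For fixed $S$ and $\gamma\in[0,1]$, this tends to $U_S(\gamma)$ as
$n\to\infty$.
\end{corollary}

\begin{proof}
Optimality follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Summing
over the phases gives $\rho=(1-q)G(q)=(1-q^m)\sum_{s=0}^{S-1}(\gamma q^m)^s$.
With $r$ as in \eqref{eq:U}, we have $B=m/r$, so $q^m=(1-r/m)^m\to e^{-r}$.
\end{proof}

For $\gamma<1$ we have $r=(1-\gamma)/(1-\gamma^S)$, and for $\gamma=1$ we have
$r=1/S$ and $U_S(1)=1-1/e$. These are the two cases stated in \cite{KP26}, so
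the proof of their main theorem is complete. The remaining sections give
further uses of the same estimates, and the appendix treats unequal phases.

\section{The \texorpdfstring{$1/2$}{1/2} Barrier for Arbitrary Stopping Rules}

Suppose that $\gamma\uparrow1$ and $\gamma^S\to0$. Then $r\sim1-\gamma$ and
$1-\gamma e^{-r}\sim2(1-\gamma)$, so $U_S(\gamma)\to1/2$. Kim and Perchet
\cite[Theorem 8]{KP26} show that no stopping policy does better in this regime.
They obtain the bound below as $n\to\infty$ by solving a dynamic program on a
two-point instance. It can also be checked directly, for every $n$.

\begin{theorem}\label{thm:barrier}
In the canonical model with $0\le\gamma<1$, every stopping policy $\tau$
satisfies
\[
\CR_n(\tau)\le\frac1{1+\gamma-\gamma^S}.
\]
The right-hand side tends to $1/2$ as $\gamma\uparrow1$ and $\gamma^S\to0$.
\end{theorem}

\begin{proof}
Use \eqref{eq:hard} with $a=\gamma$ and $b=(1-\gamma)/m$. Rewards are
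nonnegative, so we may assume $\tau\le n$. The event $\{\tau\ge i\}$ is
independent of $\xi_i$, so
$\Prob(\tau=i,\ \xi_i=1)\le\varepsilon\,\Prob(\tau\ge i)$. Hence
\begin{equation}\label{eq:any}
\E X_\tau\le\E\Bigl[a\,w_\tau+b\sum_{i\le\tau}w_i\Bigr]\le1,
\end{equation}
because the bracket is at most $\gamma^s+(1-\gamma^s)$ when $\tau$ falls in
phase $s$. By \eqref{eq:estimates},
$\OPT\ge(1-\varepsilon)^n(1+\gamma-\gamma^S)$. Let $\varepsilon\downarrow0$.
\end{proof}

\section{Geometric Discounting over an Infinite Horizon}

Finally, let $w_i=\gamma^{i-1}$ for all $i\ge1$, and let $\OPT=\E\sup_iX_i$.
The optimal ratio below is due to Boshuizen \cite{Bos94}. Its attainment by a
quantile rule is \cite[Theorem 10]{KP26}.

\begin{corollary}\label{cor:infinite}
In this model with $0<\gamma<1$, the best competitive ratio of any stopping
policy is $1/(1+\gamma)$, and $\tau_{1-\gamma}$ attains it.
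\end{corollary}

\begin{proof}
Here $G(z)=1/(1-\gamma z)$, $B=1/(1-\gamma)$, $q=\gamma$, and
$\rho=1/(1+\gamma)$. Identity~\eqref{eq:reward} and the proof of
Theorem~\ref{thm:lower} hold with infinite sums, so $\tau_{1-\gamma}$
guarantees $\rho$. For the upper bound, use \eqref{eq:hard} with $a=\gamma$ and
$b=1-\gamma$. With $w_\infty:=0$, the bracket in \eqref{eq:any} equals $1$ for
every $\tau\le\infty$, so $\E X_\tau\le1$. The first $n$ stages give
$\OPT\ge(1-\varepsilon)^n(1+\gamma-\gamma^n)$. Let $\varepsilon\downarrow0$ and
then $n\to\infty$.
\end{proof}

\section{Conclusion}

For equal phases and a common discount factor, acceptance probability $1/B$ is
minimax optimal among single-quantile policies at every horizon. The tangent to
$1/G$ at $1-1/B$ supplies the hard distribution, and a count of sign changes
shows that it defeats every quantile.

That count is the only step in the two bounds that needs equal phases and a
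common factor, and some such assumption is necessary for
Lemma~\ref{lem:tangent}. For a weight $1$ followed by $k$ weights $1/k$, we
have $B=2$ and $q=1/2$. As $k\to\infty$, $G(q)\to1$ and $G'(q)\to0$, so the
tangent line satisfies $\ell(1)G(1)\to2$. We do not determine the optimal ratio
for general weights when the quantile may depend on the distribution.

\appendix
\section{Appendix}

\subsection{General discounts and phase lengths}

The following is a finite-horizon form of \cite[Theorems 18 and 19]{KP26}.

\begin{proposition}\label{prop:general}
For any weights $1=w_1\ge\dots\ge w_n\ge0$ and any $p\in[0,1]$ that does not
depend on $D$, we have $\CR_n(\tau_p)\le\rho=\CR_n(\tau_{1/B})$.
\end{proposition}

\begin{proof}
If $p\le1/B$, take $Y\equiv1$. The ratio is then
$pG(1-p)=1-\sum_{i=1}^n(w_i-w_{i+1})(1-p)^i$, which is nondecreasing in $p$ and
equals $\rho$ at $p=1/B$. If $p\ge1/B$, take $a=0$ and $b=1$ in
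\eqref{eq:estimates} and let $\varepsilon\downarrow0$. This gives
$\CR_n(\tau_p)\le G(1-p)/B\le\rho$. Theorem~\ref{thm:lower} gives equality at
$p=1/B$.
\end{proof}

To recover the asymptotic form, fix $S$ and weights
$1=\Gamma_0\ge\dots\ge\Gamma_{S-1}\ge0$. Let phase $s$ have weight
$\Gamma_{s-1}$ and length $n_s$, where $n_s/n\to\lambda_s>0$. Put
$N_s=\sum_{t\le s}n_t$, $\Lambda_s=\sum_{t\le s}\lambda_t$, and
$C=\sum_s\lambda_s\Gamma_{s-1}$. Since $B/n\to C$,
\begin{equation}\label{eq:general}
\rho=\sum_{s=1}^S\Gamma_{s-1}\bigl(q^{N_{s-1}}-q^{N_s}\bigr)
\ \longrightarrow\
\sum_{s=1}^S\Gamma_{s-1}\bigl(e^{-\Lambda_{s-1}/C}-e^{-\Lambda_s/C}\bigr).
\end{equation}

\subsection{Asymptotically equal phase lengths}

The problem statement of \cite{KP26} also admits phases that are equal only in
the limit. This does not change the limiting value.

\begin{proposition}\label{prop:rounding}
Fix $S\ge1$ and $\gamma\in[0,1]$. Let phase $s$ have weight $\gamma^{s-1}$ and
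length $n_s$, where $n_s/n\to1/S$. Then the best competitive ratio of a
single-quantile policy, with $p$ allowed to depend on $D$, tends to
$U_S(\gamma)$.
\end{proposition}

\begin{proof}
If $\gamma=0$, only the first phase matters, and Corollary~\ref{cor:main} gives
the limit $1-1/e=U_S(0)$. Let $\gamma>0$. The lower bound follows from
Theorem~\ref{thm:lower} and \eqref{eq:general}, in which $\Lambda_s/C=sr$.

For the upper bound, write $\widehat G,\widehat B$ for the quantities of the
given weights. Write $G,B,\rho$ for those of the canonical model with $S$
phases of length $m=\max_sn_s$, and take $a,b$ from Lemma~\ref{lem:tangent} for
that model. Each given phase ends no later than the corresponding canonical
one, so $\widehat G\le G$ on $[0,1]$. For the given weights,
\eqref{eq:estimates} then shows that every $\tau_p$ earns at most $1$, while
\[
(1-\varepsilon)^{-n}\,\OPT\ge a+b\widehat B
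\ge\frac{\widehat B}{B}\,(a+bB)=\frac{\widehat B}{B\rho}.
\]
Letting $\varepsilon\downarrow0$ bounds the best ratio by $\rho B/\widehat B$.
This tends to $U_S(\gamma)$, because $\widehat B/B\to1$.
\end{proof}

\end{document}
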